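# Post-processing of Differentially Private Hierarchies: Unfairness Need Not Grow with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Making differentially private counts non-negative and consistent with a public total biases some entities more than others. Zhu, Fioretto and Van Hentenryck measured this unfairness for a single projection. Census counts, however, form a hierarchy, and feasibility is restored at every level. This paper asks whether unfairness must accumulate with the number of levels, and shows that it need not. With Gaussian noise of scale $\sigma$ on a complete $b$-ary tree of depth $h$, the worst-case unfairness is $\Theta(\sigma h\sqrt{\ln b})$ for global least squares and $\Theta(\sigma\sqrt{\ln(bh)})$ for top-down projection. A new mechanism has unfairness and per-node root mean squared error at most $\sigma\sqrt{2\ln b}+7\sigma$ on every hierarchy with at most $b$ children per node, whatever its depth. No post-processing improves on the leading term. Analogous results hold for Laplace noise. The paper also finds the optimal order of unfairness for every split of a Gaussian budget among levels, and shows that no depth-free guarantee exists for two crossing hierarchies.

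## 1 Introduction

An agency that protects its tables with differential privacy (DP) rarely publishes the noisy counts alone. Users expect counts that are non-negative and that add up, so the measurements are post-processed. Zhu et al. [2022] showed that the usual step, a projection onto a simplex, moves population in expectation from large entities to small ones. They defined unfairness as the gap between the largest and the smallest bias. They also formulated the problem of finding the fairest post-processing, which they replaced by a tractable proxy.

Their analysis concerns one parent and its children. In a census, states are divided into counties, counties into tracts, and so on, and the biased output of one step becomes the total of the next. This raises a question that appears not to have been studied: *must a deeper hierarchy be less fair?*

This paper answers the question by solving the fairest-post-processing problem on trees in the minimax sense. It makes two main contributions:

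1. It determines the order of the worst-case unfairness of the two standard projections. Both deteriorate with depth, the global one exponentially faster than the top-down one. It also proves a lower bound for every post-processing mechanism.
2. It gives a mechanism whose unfairness does not depend on depth and matches the lower bound, including the leading constant. In particular, on a binary tree a feasible release can be as accurate at each node as the raw measurements, up to a constant factor.

Sections 6 and 7 present these contributions, and Section 8 treats unequal budgets, irregular trees and crossing hierarchies. Complete proofs are in the Appendix.

## 2 Related Work

The bias caused by non-negativity was studied by Zhu et al. [2021] and by McGlinchey and Mason [2021]. The closest result on optimality is due to Abowd et al. [2021]. For $n$ disjoint counts and their sum, they showed that a non-negative release loses a factor $\ln n$ in per-query error under pure DP, and $\sqrt{\ln n}$ under concentrated DP. That is the case of depth one. The lower bounds below start from their idea of moving population into an empty cell.

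On trees, Hay et al. [2010] introduced least-squares consistency, Ghazi et al. [2023] found the optimal per-node error on binary trees, and Lebeda et al. [2026] found optimal Gaussian factorizations for complete trees. These guarantees allow negative counts. Non-negativity is enforced by the Census TopDown algorithm [Abowd et al., 2022], by global optimization [Fioretto et al., 2021], and by BlueDown [Ghazi et al., 2026], whose bias was evaluated empirically. Boninsegna and Silvestri [2025] bounded the largest error of a TopDown variant at level $\ell$ by $\tilde O(\sigma\ell^{3/2})$. An $\ell_\infty$ fit, used as a baseline by Abowd et al. [2021], has error $O(\sigma\sqrt{h\ln b})$ by a union bound. *The present paper removes the dependence on depth from the per-node error and identifies the leading constant.*

Two tools come from statistics. Chatterjee and Lafferty [2018] and Wang [2026] studied projection onto flows that may leak, under total squared error. That projection, applied to shifted data, is the first step of the new mechanism. The size of the shift is the speed of a branching random walk [Biggins, 1976]. For Gaussian noise, this is also the threshold for detecting a path in a tree [Arias-Castro et al., 2008].

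## 3 Preliminaries: Differential Privacy

Two datasets are neighbors if one is obtained from the other by moving one individual, so the total population is public. A mechanism is $\epsilon$-DP if passing to a neighbor changes the probability of any event by a factor of at most $e^\epsilon$ [Dwork et al., 2006]. It is $\rho$-zCDP if the Rényi divergence of every order $p>1$ between the two output laws is at most $\rho p$ [Bun and Steinke, 2016]. Post-processing preserves both guarantees.

In a hierarchy of depth $h$, moving one individual changes at most $2h$ counts, each by one. Hence Laplace noise of scale $\lambda=2h/\epsilon$ gives $\epsilon$-DP, and Gaussian noise of variance $\sigma^2=h/\rho$ gives $\rho$-zCDP.

## 4 Settings and Goals

A *hierarchy* is a tree with root $r$, $n$ leaves and depth $h\ge1$, in which every internal node $u$ has a set $\mathrm{ch}(u)$ of between $2$ and $b$ children. As in Zhu et al. [2022], counts are real numbers with a public total $C$. The true data $x$ lie in
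$$\mathcal K=\Big\{z\ge0:\ z_r=C,\quad z_u=\sum_{v\in\mathrm{ch}(u)}z_v\ \text{ for all internal }u\Big\}.$$
The noisy data are $\tilde x_v=x_v+\eta_v$ for $v\ne r$. Unless stated otherwise, the $\eta_v$ are i.i.d. Laplace with scale $\lambda$ or Gaussian with standard deviation $\sigma$, and $s$ stands for $\lambda$ or $\sigma$. Norms and inner products of vectors omit the root.

A post-processing mechanism $\pi$ maps noisy data into $\mathcal K$. Its bias is $\mathcal B(\pi,x)=\mathbb E[\pi(\tilde x)]-x$.

**Definition 1 (Worst-case and minimax unfairness).**
$$\alpha(\pi)=\sup_{x\in\mathcal K}\Big(\max_v\mathcal B(\pi,x)_v-\min_v\mathcal B(\pi,x)_v\Big),\qquad \alpha^*=\inf_\pi\alpha(\pi).$$

Thus $\alpha(\pi)$ is the least $\alpha$ for which $\pi$ is $\alpha$-fair on every dataset. Randomization does not help, because $\mathcal K$ is convex. The root has no bias, so every bias is at most $\alpha(\pi)$ in absolute value. The lower bounds use only this fact. On complete trees they therefore remain valid if only nodes of the same level are compared, since the biases on a level sum to zero.

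Write
$$\gamma(m)=\lambda\ln m\quad\text{(Laplace)},\qquad \gamma(m)=\sigma\sqrt{2\ln m}\quad\text{(Gaussian)},$$
and let $\mu_m$ be the expected maximum of $m$ noise variables. It is standard that $\mu_m=\Theta(\gamma(m))$ for $m\ge2$, that $\mu_m/\gamma(m)\to1$, and that $\mu_2\ge s/2$.

## 5 Motivating Applications

**Data Release.** In experiments on 2020 Census data, TopDown and BlueDown both tend to overcount small geographies and undercount large ones [Ghazi et al., 2026]. Two stylized cases show how depth can contribute. A town in an empty region competes with empty neighbors at every level, and a top-down procedure never returns what the town has lost. An empty province contains exponentially many downward paths. Some of them have high noise along their whole length, and a global fit reads them as population.

**Downstream Decisions.** If a budget $B$ is passed down the hierarchy in proportion to the released counts, entity $v$ receives $B\,\mathcal B(\pi,x)_v/C$ more than its due in expectation. Every unfairness bound below, multiplied by $B/C$, is thus a bound on disparities in funding.

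## 6 Unfairness in Hierarchical Release

The simplex projection extends to a hierarchy in two standard ways. The *global projection* is
$$\pi_{\mathrm{LS}}(\tilde x)=\arg\min_{z\in\mathcal K}\|z-\tilde x\|_2 .$$
The *top-down projection* $f=\pi_{\mathrm{TD}}(\tilde x)$ sets $f_r=C$ and, moving down the tree, sets $f_v=(\tilde x_v-T_u)_+$ for $v\in\mathrm{ch}(u)$. The threshold $T_u$ is chosen so that these values sum to $f_u$.

**Theorem 1.** *On every hierarchy,*
$$\alpha(\pi_{\mathrm{LS}})=O(h\,\gamma(b)),\qquad \alpha(\pi_{\mathrm{TD}})\le\mu_{bh}+\mu_h+2s .$$
*On the complete $b$-ary tree with $h\ge2$ and $C\ge100n^2s$,*
$$\alpha(\pi_{\mathrm{LS}})\ge\frac{(h-1)\mu_b}{20},\qquad \alpha(\pi_{\mathrm{TD}})\ge\frac{\mu_{bh}}5 .$$

The two lower bounds come from the province and the town of Section 5.

The next lemma applies to every mechanism. It says that a mechanism which rarely assigns population to an empty node cannot respond quickly when population arrives there. It does not use the tree structure.

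**Lemma 1.** *Let the noise be independent and Gaussian with variances $\sigma_u^2$, and let all biases of $\pi$ be at most $a>0$ in absolute value on every dataset. Suppose that $x_v=0$ and that $\mathbb E[\pi(\tilde x)_v]\le a/m$ on dataset $x$. Let $d$ be a vector with $d_v=1$ such that $x+td$ is a dataset for $0\le t\le14a$, and put $I=\sum_ud_u^2/\sigma_u^2$. Then*

1. *$a^2I\ge\ln(2m)/49$;*
2. *$a^2I\ge(2-o(1))\ln m$ as $m\to\infty$.*

**Theorem 2.** *Let $C\ge14\gamma(b)$.*

1. *On complete $b$-ary trees, $\alpha^*\ge(1-o(1))\gamma(b)$ as $n=b^h\to\infty$, uniformly in $b$ and $h$. For Laplace noise, this assumes $C\le\lambda n^c$ for an arbitrary fixed $c$.*
2. *For Gaussian noise, $\alpha^*\ge\gamma(b)/20$ on every hierarchy that has a node with $b$ children.*

Together, Theorems 1 and 2 show that top-down projection is asymptotically minimax on wide, shallow trees, where $\ln h=o(\ln b)$. The next section closes the gap for all other depths.

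## 7 A Mechanism for Hierarchies of Any Depth

Top-down projection does not look ahead, while global projection trusts every lucky path. The proposed mechanism first sets aside a *reserve* for each node, using counts discounted by an amount $\kappa$ that cancels the gain of lucky paths. Reserves need not add up exactly. They only have to be affordable, that is, to lie in
$$\mathcal F=\Big\{z\ge0:\ z_r=C,\quad z_u\ge\sum_{v\in\mathrm{ch}(u)}z_v\ \text{ for all internal }u\Big\}.$$

**Definition 2 (Reserve-and-Project Mechanism (RP)).** Given $\kappa>0$, compute $f=\pi_{\mathrm{RP}}(\tilde x)$ as follows.

1. *Reserve.* Let $L=\arg\min_{z\in\mathcal F}\|z-(\tilde x-\kappa\mathbf 1)\|_2$.
2. *Project.* Set $f_r=C$. Moving down the tree, set $f_v=\max\{L_v,\ \tilde x_v-T_u\}$ for $v\in\mathrm{ch}(u)$, with $T_u$ chosen so that these values sum to $f_u$.

Step 1 is a convex quadratic program of size $O(n)$. Step 2 is the usual simplex projection, applied to what remains after the reserves are paid. It is always possible because $f_u\ge L_u\ge\sum_{v\in\mathrm{ch}(u)}L_v$.

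The analysis uses two quantities defined from the leaves upward:
$$M_v=(\eta_v-\kappa+W_v)_+,\qquad W_u=\max_{v\in\mathrm{ch}(u)}M_v,$$
with $W_u=0$ at a leaf. Thus $M_v$ is the largest sum of $\eta-\kappa$ along a downward path that starts at $v$, the empty path being allowed. The next three lemmas hold for every value of the noise. The first two show that a reserve is neither too high nor too low.

**Lemma 2.** *For $v\ne r$, $L_v-x_v\le M_v$.*

**Lemma 3.** *Let $v=v_0,v_1,\dots,v_\ell=r$ be the path from $v$ to the root. If $L_v<x_v$, then*
$$x_v-L_v\le\kappa+\max_{1\le k\le\ell}\frac1k\Big(W_{v_k}-\sum_{i<k}\eta_{v_i}\Big).$$

The factor $1/k$ is what removes the depth. To take population away from $v$, a competitor $k$ levels higher must outweigh $k$ measurements. The third lemma shows that overcounts are damped on the way down.

**Lemma 4.** *Run Step 2 with any $L\in\mathcal F$. Let $e=f-x$, and let $\bar\eta_u$ be the mean noise of the children of $u$. For $v\in\mathrm{ch}(u)$,*
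$$(e_v)_+\le(L_v-x_v)_++(\eta_v-\bar\eta_u)_++\tfrac12(e_u)_+ .$$

The following theorem is the main result of the paper.

**Theorem 3.** *Let the noise be i.i.d. and symmetric with standard deviation $\nu$. Let $\theta,\kappa>0$ satisfy $b\,\mathbb E[e^{\theta(\eta-\kappa)}]\le1$, and put $\beta=\sqrt2\,\nu+2/\theta$. Then, for every hierarchy, dataset and node,*
$$\|(x_v-f_v)_+\|_{L^2}\le\kappa+\beta,\qquad \|(f_v-x_v)_+\|_{L^2}\le\beta .$$
*Hence $\alpha(\pi_{\mathrm{RP}})$ and the root mean squared error at each node are at most $\kappa+2\beta$. With suitable $\kappa$, this is at most*
$$\sigma\sqrt{2\ln b}+7\sigma\quad\text{(Gaussian)},\qquad \lambda\big(\ln b+\ln\ln(eb)+13\big)\quad\text{(Laplace)}.$$

*Proof Sketch.* The condition on $\kappa$ gives $W_u$ an exponential tail that does not depend on depth. In Lemma 3, the tails of the variables $W_{v_k}/k$ then form a geometric series, and Doob's inequality controls the running averages. This bounds undercounts. Lemmas 2 and 4 bound overcounts. ∎

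**Corollary 1.** *Under the assumptions of Theorem 2(1), $\alpha^*=(1+o(1))\gamma(b)$ as $b\to\infty$, uniformly in $h$, and $\pi_{\mathrm{RP}}$ attains this value.*

**Example 1 (Fixed privacy budget).** On a complete tree with the calibration of Section 3, $\gamma(b)$ equals $2\ln n/\epsilon$ or $\sqrt{2\ln n/\rho}$. These values depend only on the number of leaves. For large $b$, publishing all $h$ levels is therefore, to first order, as fair as publishing the $n$ leaves alone with the same budget.

**Example 2 (Binary tree).** For $b=2$, $\lambda=2h/\epsilon$ and $C\ge100n^2\lambda$, the mechanisms compare as follows.

| Mechanism | Unfairness in terms of $\lambda$ | Unfairness in terms of $\epsilon$ |
|---|---|---|
| $\pi_{\mathrm{LS}}$ | $\Theta(\lambda h)$ | $\Theta(\ln^2n/\epsilon)$ |
| $\pi_{\mathrm{TD}}$ | $\Theta(\lambda\ln h)$ | $\Theta(\ln n\ln\ln n/\epsilon)$ |
| $\pi_{\mathrm{RP}}$ | at most $15\lambda$ | $O(\ln n/\epsilon)$ |

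## 8 Generalizations

Agencies often divide the budget unequally among levels. Suppose that each node at depth $\ell-1$ has $b_\ell\ge2$ children, and that depth $\ell$ is measured with Gaussian noise of variance $\sigma_\ell^2$. Put
$$n_\ell=b_1\cdots b_\ell,\qquad J_\ell=\sum_{i=\ell}^h\frac{n_\ell}{n_i\sigma_i^2},\qquad \Gamma=\max_{1\le\ell\le h}\sqrt{\frac{\ln b_\ell}{J_\ell}} .$$
Here $1/J_\ell$ is the variance of the best linear unbiased estimate of a depth-$\ell$ count from its own subtree.

**Theorem 4.** *If $C\ge14\Gamma$, then $\alpha^*=\Theta(\Gamma)$, with absolute constants.*

Unfairness is thus determined by the worst single level. An agency that can also choose what to measure obtains a guarantee for hierarchies of any shape.

**Corollary 2.** *Let $\epsilon,\rho\le1$ and let $C$ be an integer. Every hierarchy admits a consistent release of non-negative integers whose unfairness and per-node root mean squared error are $O((h+\ln n)/\epsilon)$ under $\epsilon$-DP, or $O(\sqrt{(h+\ln n)/\rho})$ under $\rho$-zCDP. If $h=O(\ln n)$ and $C\ge(\ln n+2)/\epsilon$, the first bound is optimal up to a constant among all $\epsilon$-DP mechanisms with outputs in $\mathcal K$.*

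The restriction to a single hierarchy is essential. Let each individual have a group $g\in\{0,1\}$, a region $i\in\{0,1\}^k$ and an age class $j\in\{0,1\}^k$, so that there are $n=2^{2k+1}$ cells. One binary tree reads the bits in the order $(g,j,i)$, and another reads them in the order $(i,g,j)$. All non-root nodes of both trees are measured with independent $\mathcal N(0,\sigma^2)$ noise. The release must be one non-negative table with total $C$.

**Proposition 1.** *If $C\ge n\sigma$, the minimax unfairness over the nodes of the two trees is $\Theta(\sigma\sqrt{\ln n})$.*

By Theorem 3, each of the two trees alone can be released with unfairness below $9\sigma$.

## 9 Discussion and Conclusion

This paper asked whether the unfairness of post-processing must accumulate along a hierarchy. It does for both standard projections, but the unavoidable part depends only on the branching factor and the noise scale. Discounted reserves remove the dependence on depth without any new measurement.

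The results concern worst-case datasets with one count per node, and they have not been evaluated on census data. For shallow hierarchies they support top-down projection over global least squares, and the additive constants of Theorem 3 may outweigh its asymptotic advantage. Proposition 1 leaves open which systems of overlapping tables admit a depth-free guarantee.

## Appendix A: Missing Proofs

| Symbol | Meaning |
|---|---|
| $f$, $e=f-x$ | Output and error of the mechanism under study |
| $P(v)$ | Non-root nodes on the path from the root to $v$ |
| $\mathbf 1_P$ | Indicator vector of a set $P$ of nodes |
| $D=x-L$ | Shortfall of the reserves |
| $g=\eta-\kappa\mathbf 1+D$ | Residual of Step 1 |

### A.1 The Reserve-and-Project Mechanism

Call a node $u$ *slack* if $L_u>\sum_{v\in\mathrm{ch}(u)}L_v$, the sum being zero at a leaf. Call a vector $d$ *feasible* if $L+td\in\mathcal F$ for all small $t>0$. Since $L$ is a projection,
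$$\langle g,d\rangle\le0\quad\text{for every feasible }d.\tag{1}$$

**Proof of Lemma 2.** Assume $D_v<0$, as otherwise there is nothing to prove. A leaf with $D<0$ is slack. At an internal node that is not slack, $D$ equals the sum of $D$ over the children, so if it is negative there, it is negative at some child. Hence there is a downward path $P$ from $v$ to a slack node with $D<0$ throughout.

The vector $-\mathbf 1_P$ is feasible. Indeed, $L>0$ on $P$, the last node of $P$ is slack, the constraints at its other nodes are unchanged, and the constraint at the parent of $v$ is relaxed. By (1), $\sum_Pg_u\ge0$. Therefore
$$-D_v\le\sum_{u\in P}(-D_u)\le\sum_{u\in P}(\eta_u-\kappa)\le M_v .\qquad∎$$

**Proof of Lemma 3.** Call $k\ge1$ a *stop* if $v_k$ is slack or $v_{k-1}$ has a sibling with $D<0$. If $k$ is not a stop, then $D_{v_k}\ge D_{v_{k-1}}$. Since $D_v>0$ and $D_r=0$, there is a first stop $k\le\ell$, and $D\ge D_v$ on $Q=\{v_0,\dots,v_{k-1}\}$.

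If $v_k$ is slack, let $P$ be empty. Otherwise, let $P$ be the path constructed in the proof of Lemma 2 from a sibling of $v_{k-1}$ with $D<0$. In both cases $\mathbf 1_Q-\mathbf 1_P$ is feasible. The constraint at $v_0$ is relaxed, those at $v_1,\dots,v_{k-1}$ are unchanged, the one at $v_k$ is slack or unchanged, and those on $P$ hold as before. By (1),
$$k(D_v-\kappa)+\sum_{u\in Q}\eta_u\ \le\ \sum_{u\in Q}g_u\ \le\ \sum_{u\in P}g_u\ \le\ \sum_{u\in P}(\eta_u-\kappa)\ \le\ W_{v_k}.\qquad∎$$

**Proof of Lemma 4.** Summing $f_w\ge\tilde x_w-T_u$ over $w\in\mathrm{ch}(u)$ gives $-T_u\le e_u/|\mathrm{ch}(u)|-\bar\eta_u$. The claim follows from $e_v=\max\{L_v-x_v,\ \eta_v-T_u\}$ and $|\mathrm{ch}(u)|\ge2$. ∎

**Proof of Theorem 3.** *Tails.* For $t\ge0$,
$$\Pr(W_u>t)\le e^{-\theta t},\qquad \Pr(M_v>t)\le e^{-\theta t}/b .\tag{2}$$
This follows by induction from the leaves. If the first bound holds at $v$, it holds there for all real $t$. Since $\eta_v$ is independent of $W_v$,
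$$\Pr(M_v>t)\le\mathbb E[e^{-\theta(t-\eta_v+\kappa)}]\le e^{-\theta t}/b .$$
A union bound over the children gives the first bound at the parent.

*Undercounts.* Since $f_v\ge L_v$, Lemma 3 gives $(x_v-f_v)_+\le\kappa+Z+A$, where
$$Z=\max_k\frac{W_{v_k}}k,\qquad A=\max_k\Big(-\frac1k\sum_{i<k}\eta_{v_i}\Big)_+ .$$
By (2), $\Pr(Z>t)\le\min\{1,\sum_{k\ge1}e^{-k\theta t}\}\le2e^{-\theta t}$, so $\|Z\|_{L^2}\le2/\theta$. Running averages of i.i.d. variables form a reverse martingale. Doob's $L^2$ inequality and symmetry therefore give $\|A\|_{L^2}\le2\|(-\eta_v)_+\|_{L^2}=\sqrt2\,\nu$.

*Overcounts.* By (2), $\|M_v\|_{L^2}\le\sqrt{2/b}\,/\theta\le1/\theta$. The variable $\eta_v-\bar\eta_u$ is symmetric with variance at most $\nu^2$, so its positive part has norm at most $\nu/\sqrt2$. Lemmas 2 and 4 give
$$\|(e_v)_+\|_{L^2}\le\tfrac12\beta+\tfrac12\|(e_u)_+\|_{L^2}.$$
Since $e_r=0$, induction yields $\|(e_v)_+\|_{L^2}\le\beta$. All biases thus lie in $[-\kappa-\beta,\beta]$.

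*Constants.* For Gaussian noise, take $\kappa=\sigma\sqrt{2\ln b}$ and $\theta=\kappa/\sigma^2$. The condition holds with equality, and $2\beta<7\sigma$. For Laplace noise, put $\Lambda=\ln(eb)>1.69$ and take
$$\theta=\frac{\Lambda}{(\Lambda+1)\lambda},\qquad\kappa=\lambda(\Lambda+\ln\Lambda+1).$$
Then $\mathbb E[e^{\theta\eta}]=(\Lambda+1)^2/(2\Lambda+1)\le\Lambda$ and $\theta\kappa\ge\Lambda-1+\ln\Lambda=\ln(b\Lambda)$, so the condition holds. Finally, $2\beta<11\lambda$. ∎

### A.2 Proof of Theorem 1

**Global projection, upper bound.** If a leaf $j$ has $f_j>0$, mass can be moved from $j$ to any other leaf $j'$. Optimality then gives
$$\langle\mathbf 1_{P(j)},\eta-e\rangle\ge\langle\mathbf 1_{P(j')},\eta-e\rangle .\tag{3}$$
Suppose $e_v\ne0$. Walk up from $v$ as long as the error keeps the same strict sign. The last node reached is not the root, and it has a sibling whose error has the opposite sign. From $v$ and from that sibling, walk down to leaves without changing sign. This gives two paths that start at siblings, $P_+$ with $e>0$ and $P_-$ with $e<0$. The leaf of $P_+$ has $f>0$, so (3) gives
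$$|e_v|\le\sum_{P_+\cup P_-}|e_u|\le\sum_{P_+}\eta_u-\sum_{P_-}\eta_u\le2\max_j\sum_{u\in P(j)}|\eta_u| .$$
There are at most $b^h$ leaves, so the expectation of the maximum is at most $\frac h\theta\ln(2b\,\mathbb E[e^{\theta\eta}])$ for every $\theta>0$. Taking $\theta=1/(2\lambda)$ or $\theta=\sqrt{2\ln(2b)}/\sigma$ gives $O(h\gamma(b))$.

**Global projection, lower bound.** Leave the subtree of one child $w$ of the root empty, and spread $C$ evenly over the other leaves. Let $q=x/C$. Let $q'$ be the unit flow through $w$ which, at each internal node of that subtree, sends $3/4$ of its mass to the child with the largest noise and $1/4$ to the child with the smallest.

On the event $\mathcal E=\{\|\eta\|_2<C/n\}$, every populated leaf has $f_j>0$, because $\|e\|_2\le\|\eta\|_2$. Averaging (3) gives $\langle q,\eta-e\rangle\ge\langle q',\eta-e\rangle$. On each level, the errors in the empty subtree are non-negative and sum to $f_w$, and the other errors sum to $-f_w$. Hence
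$$\langle q',e\rangle\le f_w\sum_{\ell\ge0}(3/4)^\ell=4f_w,\qquad -\langle q,e\rangle=\sum_{\ell=1}^h\frac{f_w}{(b-1)b^{\ell-1}}\le2f_w .$$
So $6f_w\ge Y:=\langle q'-q,\eta\rangle$ on $\mathcal E$.

Each $q'_u$ is independent of the noise at the children of $u$, which gives $\mathbb E[Y]=(h-1)\mu_b/2$. Also $|Y|\le\sqrt6\|\eta\|_2$ and $\mathbb E\|\eta\|_2^2\le4ns^2$, so
$$\mathbb E\big[|Y|\mathbf 1_{\mathcal E^c}\big]\le\sqrt6\,\frac nC\,\mathbb E\|\eta\|_2^2\le\frac s{10}\le\frac{\mu_b}5 .$$
Since $f_w\ge0$ always, $6\,\mathbb E[f_w]\ge\frac3{10}(h-1)\mu_b$.

**Top-down projection, upper bound.** For $v\in\mathrm{ch}(u)$, $e_v=\max\{\eta_v-T_u,-x_v\}$. If $T_u\le\max_{w\in\mathrm{ch}(u)}\eta_w$, then $-e_v\le\max_{w\in\mathrm{ch}(u)}\eta_w-\eta_v$. Otherwise all children have non-positive errors, and $-e_v\le-e_u$. By induction,
$$-e_v\le\max_w\eta_w+\max_{u\in P(v)}(-\eta_u),$$
where $w$ ranges over the at most $bh$ children of proper ancestors of $v$. Every bias is therefore at least $-\mu_{bh}-\mu_h$. Lemma 4 with zero reserves below the root shows, as in the proof of Theorem 3, that every bias is at most $\sqrt2\,\nu\le2s$.

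**Top-down projection, lower bound.** Put all the mass on one leaf $j$. Suppose $f_j>0$, and let $v\in P(j)$. The threshold at the parent of $v$ equals $C-f_v+\eta_v$. For any sibling $w$ of $v$,
$$C-f_v\ge f_w\ge\eta_w-\eta_v-(C-f_v).$$
Since $f_j\le f_v$, it follows in all cases that $C-f_j\ge\min\{C,Y\}$, where $Y=\frac12\max_{v,w}(\eta_w-\eta_v)_+$.

There are $(b-1)h\ge bh/2$ such siblings. Jensen's inequality, applied to the noise on $P(j)$, gives $\mathbb E[Y]\ge\frac12\mathbb E[(\max_w\eta_w)_+]\ge\mu_{bh}/4$. Finally, $\min\{C,Y\}\ge Y-Y^2/(4C)$, and $\mathbb E[Y^2]/(4C)\le ns^2/C\le\mu_{bh}/50$. ∎

### A.3 Lower Bounds for All Mechanisms

**Proof of Lemma 1.** Let $G(t)$ be the expected output at $v$ on dataset $x+td$. A Gaussian change of measure gives
$$G(t)\,e^{t^2I/2}=\mathbb E\Big[\pi(x+\eta)_v\exp\Big(t\sum_ud_u\eta_u/\sigma_u^2\Big)\Big].$$
Since $\pi\ge0$, Hölder's inequality yields, for $0<t<t'\le14a$,
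$$G(t)\le G(0)^{1-t/t'}\,G(t')^{t/t'}\,e^{t(t'-t)I/2}.$$
Moreover, $G(0)\le a/m$, $G(t)\ge t-a$ and $G(t')\le t'+a$.

Taking $t=7a$ and $t'=14a$ gives $36\le(15/m)e^{49a^2I}$, which proves (1). Taking $t=(1+\delta)a$ and $t'=(1+2\delta)a$ with $0<\delta\le1$ gives
$$a^2I\ge\frac2{1+\delta}\Big(\frac{\ln m}{1+2\delta}-\frac{\ln(4/\delta)}\delta\Big).$$
The choice $\delta=(\ln m)^{-1/2}$ proves (2). ∎

**Proof of Theorem 2.** It suffices to bound from below every $a$ with $\alpha(\pi)<a\le\gamma(b)$.

*Part 1.* Let $k=\lceil\frac12\ln^2b\rceil$, so that $k\le b/2$. Spread $C$ evenly over the leaves below $k$ children of the root, and let $q=x/C$. Then $\|q\|_2^2\le2/k$.

There are at least $n/2$ empty leaves. Their biases sum to minus the total bias of the $k$ populated children, hence to at most $ka$. So some empty leaf $j$ has expected output at most $a/m$, where $m=n/(2k)$. Note that $\ln m=\ln n-O(\ln\ln n)$ and $kh\ge\frac12\ln b\ln n\to\infty$. With $d=\mathbf 1_{P(j)}-q$, the vector $x+td$ is a dataset for $0\le t\le C$.

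For Gaussian noise, $\sigma^2I\le h+2/k=(1+o(1))h$. Lemma 1(2) gives $a^2\ge(2-o(1))\sigma^2\ln b$.

For Laplace noise, put $H(z)=\mathbb E[\pi(z+\eta)_j]$ and $t=a+\lambda/\ln n\le C$. Shifting the $h$ coordinates of $P(j)$ by $t$ changes the density by a factor of at most $e^{th/\lambda}$. Hence
$$\lambda/\ln n\le H(x+td)\le e^{th/\lambda}H(x-tq).$$
Let $R$ be the likelihood ratio of $x-tq+\eta$ with respect to $x+\eta$. Bun and Steinke [2016, Proposition 3.3] show that two laws whose log-likelihood ratio is bounded by $\varepsilon$ in absolute value have Rényi divergence of order $p$ at most $p\varepsilon^2/2$. Applying this to each coordinate gives
$$\ln\|R\|_{L^p}\le\frac{p\,t^2\|q\|_2^2}{2\lambda^2}\le\frac{p\,t^2}{k\lambda^2}=O(p).$$
Since $0\le\pi_j\le C$, Hölder's inequality gives $H(x-tq)\le C^{1/p}H(x)^{1-1/p}\|R\|_{L^p}$. Using $H(x)\le\lambda\ln b/m$, these bounds combine to
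$$\frac{th}\lambda\ge\ln\frac m{\ln b\,\ln n}-\frac1p\ln\frac{Cm}{\lambda\ln b}-O(p).$$
With $p=\sqrt{\ln n}$ and $C\le\lambda n^c$, the right side is at least $\ln n-O(\sqrt{\ln n})$. Thus $a\ge(1-o(1))\lambda\ln b$.

*Part 2.* For a node $w$, let $q^w$ be the unit flow that starts at $w$ and splits evenly at every node of its subtree. Then $\|q^w\|_2^2\le2$. Choose $w$ among $b$ siblings, and place all the mass below it in proportion to $q^w$. The expected outputs of the other $b-1$ siblings sum to at most $C-\mathbb E[\pi_w]\le a$. One of them, $v$, therefore satisfies the hypothesis of Lemma 1 with $m=b-1$ and $d=q^v-q^w$. Here $I\le4/\sigma^2$, so $a\ge\sigma\sqrt{\ln b}/14\ge\gamma(b)/20$. ∎

Corollary 1 follows directly from Theorems 2 and 3.

### A.4 Generalizations

**Proof of Theorem 4.** The construction in Theorem 2(2), applied at depth $\ell$, has $m=b_\ell-1$ and $I=2J_\ell$. It gives $\alpha^*\ge\Gamma/10$.

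For the upper bound, first average the measurements in each subtree, as in Hay et al. [2010]. For $u$ at depth $\ell$, let $S_{u,i}$ be the sum of the noisy counts at depth $i$ in its subtree, and put
$$\hat x_u=\frac1{J_\ell}\sum_{i=\ell}^h\frac{n_\ell}{n_i\sigma_i^2}S_{u,i},\qquad\zeta_u=\hat x_u-x_u,\qquad\omega_u=\ln b_\ell .$$
The $\zeta_u$ are centered and jointly Gaussian. A node at depth $k$ and a node at depth $\ell\ge k$ in its subtree have covariance $n_k/(n_\ell J_k)$. Since $\ln b_k/J_k\le\Gamma^2$ and $\sum_{k<\ell}n_k/n_\ell\le1$, every downward path $P$ satisfies
$$\operatorname{Var}\Big(\sum_{u\in P}\omega_u\zeta_u\Big)\le3\Gamma^2\omega(P),\qquad\text{where }\ \omega(P)=\sum_{u\in P}\omega_u\ge|P|\ln2 .\tag{4}$$

Run RP on $\hat x$ with $\kappa=4\Gamma$, using the weighted squared norm $\sum_u\omega_uz_u^2$ in Step 1. Let $W'_u\ge0$ be the largest sum of $\omega(\zeta-\kappa)$ along a possibly empty downward path from a child of $u$. Inequality (1) now holds for the weighted inner product, and the feasible vectors are the same. The proofs of Lemmas 2 and 3 therefore give, with $Q_k=\{v_0,\dots,v_{k-1}\}$,
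$$L_v-x_v\le\frac{W'_{v_1}}{\ln2},\qquad (x_v-L_v)_+\le\kappa+\max_k\frac{W'_{v_k}}{k\ln2}+\max_k\Big(-\frac{\sum_{Q_k}\omega_u\zeta_u}{\omega(Q_k)}\Big)_+ .$$

By (4) and a Chernoff bound with parameter $1/\Gamma$, the sum of $\omega(\zeta-\kappa)$ along $P$ exceeds $t$ with probability at most $e^{-t/\Gamma-5\omega(P)/2}$. The paths of a given length from the children of $u$ share the same $\omega(P)$, and there are exactly $e^{\omega(P)}$ of them. Hence, for $t\ge0$,
$$\Pr(W'_u>t)\le e^{-t/\Gamma}\sum_{k\ge1}2^{-3k/2}\le e^{-t/\Gamma}.$$
By (4), the $k$-th weighted average exceeds $t$ with probability at most $\exp(-kt^2\ln2/(6\Gamma^2))$. Summing these tails over $k$ shows that both maxima are $O(\Gamma)$ in $L^2$. Finally, $\|\zeta_u\|_{L^2}\le\Gamma/\sqrt{\ln2}$, so Lemma 4 bounds overcounts by $O(\Gamma)$. ∎

**Proof of Corollary 2.** Let $N_u$ be the number of leaves below $u$. By Kraft's inequality, the edges from $u$ to its children can be replaced by a binary tree in which child $v$ has depth at most $\lceil\log_2(N_u/N_v)\rceil$. The result is a binary hierarchy of depth at most $h+\log_2n$ that contains every original node. Measure it as in Section 3 and apply Theorem 3 with $b=2$.

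To obtain integers, use systematic rounding. Order the leaves so that every node is an interval, and replace each prefix sum $F$ by $\lfloor F+U\rfloor$, with one common $U$ uniform on $[0,1)$. This preserves non-negativity, the total and all expectations, and changes each count by less than one.

The lower bound is the packing argument of Abowd et al. [2021], applied to expectations. Suppose that all biases are at most $a\le\ln n/\epsilon$ in absolute value. With all the mass on one leaf, some other leaf $j$ has expected output at most $a/(n-1)$. Move $t=\lceil a+1/\epsilon\rceil\le C$ individuals to $j$. Group privacy gives $1/\epsilon\le e^{\epsilon t}a/(n-1)$. Hence $\epsilon a\,e^{\epsilon a}\ge(n-1)/e^2$, and $a=\Omega(\ln n/\epsilon)$. ∎

**Proof of Proposition 1.** A feasible table that minimizes the largest discrepancy from the measurements has all errors at most $2\max_u|\eta_u|$. This gives the upper bound.

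For the lower bound, suppose that all biases are at most $a$ in absolute value, where $0<a\le\sigma\sqrt{\ln n}/14$. Spread $C$ evenly over the cells of group $0$. The node $\{g=1\}$ of the first tree has expected output at most $a$. It is the disjoint union of the $2^k$ nodes $\{i=i_0,\ g=1\}$ of the second tree, so one of these, $v$, has expected output at most $a/2^k$.

Let $d$ move mass $2^{-k}$ from group $0$ to group $1$ in every age class of region $i_0$. Then $d_v=1$, and $x+td$ is a dataset for $0\le t\le14a$, because $14a\le C/2^k$.

In the first tree, the levels that read $g$ and $j$ contribute at most $4$ to $\|d\|_2^2$, and those that read $i$ contribute $k2^{1-k}\le1$. In the second tree, the levels that read $i$ contribute nothing, and the others contribute at most $4$. Thus $I\le9/\sigma^2$, and Lemma 1(1) with $m=2^k$ gives $a\ge\sigma\sqrt{\ln n}/30$. ∎
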